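\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1.}\par}
\newcommand{\done}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Throughput Optimality for Max Scalar Policies
in Networks of Constrained Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with discrete networks of constrained queues in which bounded
arrivals and service constraints are modulated by finite Markov chains, and
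queue weights are given by the gradient of a potential $G$. We give a short,
self-contained proof of Leonardi's theorem that the max scalar policy keeps
$\EE\|\nabla G(X_t)\|$ bounded for every load interior to the capacity region.
We need only that $G$ is $C^1$ and bounded below, that empty queues have no
positive pressure, and that bounded shifts change $\nabla G$ by a relative
amount that vanishes at infinity. Limits are uniform in the direction, as in
the original proof; we show that the theorem is false otherwise. A single
first order estimate over a window of fixed length covers both the i.i.d.\ and
the modulated case, and extends in a few lines to policies with memory.
\end{abstract}

\section{Introduction}

In wireless networks and input-queued switches only certain sets of queues can
be served together, and a scheduler must choose among them in every slot.
Tassiulas and Ephremides~\cite{TE} proved that maximizing the total pressure of
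the served queues stabilizes every load interior to the capacity region. In
their \emph{max scalar} policy the weight of a queue is its length, and its
pressure is its weight minus that of the next queue on the route.

Later work asked which other weights have this property.
Leonardi~\cite{Leonardi} gave a broad answer: the weight vector may be the
gradient of a potential $G$ that need not be separable, quadratic or
monotonic. His main result has two forms. Theorem~5 of~\cite{Leonardi} treats
sub-exponential (\emph{weak}) potentials under i.i.d.\ arrivals and static
constraints. Theorem~6 treats smooth potentials of polynomial type
(\emph{strong} potentials) under Markov modulated arrivals and constraints.
Both assert that $\EE\|\nabla G(X_t)\|$ stays bounded at interior loads.

We prove both forms with one argument of about a page, in the same model and
under weaker assumptions on $G$. We freeze the gradient at the start of a
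window whose length is fixed once and for all. The queues move a bounded
distance during the window, so every decision is nearly optimal for the frozen
gradient, and the mean value theorem gives a negative drift. The asymptotic
conditions on $G$ are understood uniformly in the direction of $X$; this is
how the proofs in~\cite{Leonardi} use them, and it cannot be avoided
(Remark~\ref{rem-uniform}).

Sect.~\ref{sect-model} describes the model, and Sect.~\ref{sect-prev} compares
our argument with earlier ones. Sect.~\ref{sect-lyap} states the one stability
criterion we need. The results are in Sect.~\ref{sect-main}, closing comments
in Sect.~\ref{sect-concl}, and the proofs in the appendices.

\section{Preliminary Definitions and Notations}
\label{sect-model}

We use the model of~\cite[Sects.~II and~IV]{Leonardi}. Vectors are row vectors,
inequalities and minima are component-wise, and $\ip{\cdot}{\cdot}$ and
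$\|\cdot\|$ are Euclidean. There are $M$ (virtual) queues. The vectors
$X_t,A_t,D_t\in\NN^M$ count the queued customers, the external arrivals and
the departures in slot $t$. Routes are fixed and loop-free, with routing
matrix $R$. Thus $B=I-R$ is invertible, and
\begin{equation}
X_{t+1}=X_t+A_t-D_tB .
\label{evolution}
\end{equation}

The environment consists of two irreducible Markov chains $S^A_t$ and $S^D_t$
on finite sets $\Sc^A$ and $\Sc^D$. Neither the queues nor the scheduler
influence them. Arrivals form a Markov Modulated Bernoulli Process (MMBP):
$A_t$ is bounded and, given the past, its law depends only on $S^A_t$. Its
steady state mean is $\Lambda$.

Each $s\in\Sc^D$ has a steady state probability $\pi_s$ and a compact set
$\Fc(s)\subset\RR_+^M$ of feasible departure vectors, with convex hull
$\Dc(s)$. Truncation preserves feasibility: $\min(D,X)\in\Fc(s)$ for all
$D\in\Fc(s)$ and $X\in\NN^M$. The scheduler must choose $D_t\in\Fc(S^D_t)$
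with $D_t\le X_t$. When both chains have a single state, arrivals are i.i.d.\
and constraints are static.

Limits as $\|X\|\to\infty$ are taken in $\RR_+^M$, uniformly in the direction
of $X$ and in any bounded auxiliary vectors.

\subsection{Stability Definitions}

\begin{definition}
Given $F:\RR_+^M\to\RR_+$, the network is $F(X)$-\emph{stable} if
$\limsup_{t\to\infty}\EE[F(X_t)]<\infty$ from every initial state.
\end{definition}

In~\cite{Leonardi} the term is reserved for functions $F$ that diverge at
infinity; see Remark~\ref{rem-diverge}.

\subsection{Capacity Region}

The average service vectors that the network can offer form the set
\[
\bar\Dc=\Big\{\sum_{s\in\Sc^D}\pi_s\bar D(s)\;:\;
\bar D(s)\in\Dc(s)\text{ for every }s\Big\}.
\]
We call the arrival process \emph{admissible} if its workload
$W=\Lambda B^{-1}$ is an interior point of $\bar\Dc$.

\section{Previous Work and Paper Contribution}
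\label{sect-prev}

The policy of~\cite{TE} corresponds to $G(X)=\|X\|^2/2$. Neely, Modiano and
Rohrs~\cite{NMR} studied it under time-varying constraints. Eryilmaz, Srikant
and Perkins~\cite{ESP} allowed each weight to be a non linear function of the
length of its own queue. Non diagonal weights were considered by Ross and
Bambos~\cite{RB} for quadratic potentials, and by Meyn~\cite{Meyn} for
perturbations of monotonic potentials with Lipschitz gradient. Wunder, Zhou and
Kasparick~\cite{WZK} considered non negative weights whose direction varies
slowly, in a controlled random walk model. Policies with memory go back to
Tassiulas~\cite{Tassiulas}; for time-varying channels see~\cite{ESP,LLS}.

We know of no proof of Leonardi's theorems in their full generality other than
the original one. There the i.i.d.\ case rests on a second order expansion of
$G$. In the modulated case the process is sampled when the environment returns
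to a given state. The queues can move arbitrarily far between two such times,
so $G$ is expanded up to the order at which its derivatives become bounded, and
each term is controlled by a moment of the return time. Renewal arguments then
evaluate the drift and carry the bound back to all slots. Policies with memory
require a further Lyapunov function with two terms.

Our contribution is as follows. i) We prove both theorems together, with no
higher derivatives, random times or renewal theory. ii) As a consequence,
smoothness beyond $C^1$, polynomial growth and the orientation condition
(\ref{orient}) below are not needed, and weak potentials are covered in the
modulated case too. iii) Policies with memory are handled with $G$ itself as
Lyapunov function.

The ingredients have precedents. Drift over a fixed number of slots is a
standard tool~\cite{NMR,ESP}, also for policies with memory~\cite{ESP,LLS}.
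Slow variation of the weights is combined with the mean value theorem, over one
slot, in~\cite{WZK}. The truncation step and the use of powers of $G$ to bound
moments come from~\cite[Lemma~3 and Corollary~2]{Leonardi}.
Theorem~\ref{th-criterion} is an elementary form of the comparison theorem and
the last-exit decomposition~\cite[Chaps.~13--14]{MT}; see~\cite{GLL} for a
related bound for Harris chains. All these ingredients are proved below in the
form in which we use them.

\section{Markov State and Lyapunov Stability Criterion}
\label{sect-lyap}

The state of the system is $Y_t=(X_t,S^A_t,S^D_t)$, together with the stored
departure vectors if the policy has memory. Decisions, including ties, follow a
fixed and possibly randomized rule, so that, as in~\cite{Leonardi}, $Y_t$ is a
time-homogeneous Markov chain on a countable set. Each state has finitely many
successors, and for each $b$ only finitely many states have $\|X\|\le b$. We do
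not need $Y_t$ to be irreducible or aperiodic. We write $\EE_y$ for expectation
given $Y_0=y$.

The following criterion bounds the expectation at every time, not just its
time average. It is proved in Appendix~\ref{app-lyap}.

\begin{theorem}
\label{th-criterion}
Let $P$ be a stochastic matrix on a countable set, with finitely many non zero
entries in each row. Let $\Lc$ and $F$ be non negative functions such that
$P\Lc\le\Lc-F$ outside a finite set. Then there is a constant $c_0$ such that
$P^nF\le\Lc+c_0$ for all $n\ge0$.
\end{theorem}

\section{Main Results}
\label{sect-main}

The proofs for this section are in Appendix~\ref{app-main}.

\begin{definition}
Let $G:\RR_+^M\to\RR$ be of class $C^1$. The $\nabla G$-\emph{max scalar}
policy selects in every slot
\begin{equation}
D_t\in\arg\max\big\{\ip{\nabla G(X_t)}{DB}\;:\;D\in\Fc(S^D_t),\ D\le X_t\big\}.
\label{policy}
\end{equation}
\end{definition}

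We measure the local variation of the weights by
\[
\omega_r(X)=\max\big\{\|\nabla G(X')-\nabla G(X)\|\;:\;
X'\in\RR_+^M,\ \|X'-X\|\le r\big\}.
\]

\begin{theorem}
\label{th-main}
Let $G$ be of class $C^1$ and bounded below, and suppose that:
\begin{enumerate}
\item the weights vary slowly, i.e., for every $r>0$,
\begin{equation}
\omega_r(X)=o(\|\nabla G(X)\|)\quad\text{as }\|X\|\to\infty;
\label{slow}
\end{equation}
\item empty queues have no positive pressure, i.e.,
\begin{equation}
\ip{\nabla G(X)}{DB}\le0\quad\text{whenever }X,D\ge0\text{ and }\ip{X}{D}=0 .
\label{empty}
\end{equation}
\end{enumerate}
Then the $\nabla G$-max scalar policy makes the network
$\|\nabla G(X)\|$-stable under every admissible MMBP arrival process, with
static or dynamic service constraints.
\end{theorem}

We now recall the hypotheses of~\cite{Leonardi}. Both kinds of potential
satisfy (\ref{empty}) and, as $\|X\|\to\infty$,
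\begin{gather}
G(X)/\|X\|\to\infty,
\label{superlinear}\\
\liminf\ \ip{\nabla G(X)}{D^+B}/\|\nabla G(X)\|>0
\quad\text{for some }D^+\ge0 .
\label{orient}
\end{gather}
A \emph{weak potential} is moreover of class $C^2$, with Hessian $H_G$, and
satisfies for bounded $Y$ and $Z$\footnote{Taken literally, the second quotient
is undefined when $Z$ is orthogonal to $\nabla G(X)$. The property that
\cite[Lemma~2]{Leonardi} draws from it is (\ref{slow}), which is all that
Theorem~\ref{th-main} asks for.}
\begin{equation}
\frac{G(X+Y)}{G(X)}\to1,\qquad
\frac{\ip{\nabla G(X+Y)}{Z}}{\ip{\nabla G(X)}{Z}}\to1,\qquad
\frac{ZH_G(X+Y)Z^T}{ZH_G(X)Z^T}\to1 .
\label{weak}
\end{equation}
A \emph{strong potential} is instead of class $C^\infty$ and satisfies, for
some $h_0\in\NN$,
\begin{equation}
\|\partial^{h_0}G(X)\|=O(1),\qquad
\|\partial^{h+1}G(X)\|=o(\|\partial^hG(X)\|)\quad\text{for }0\le h<h_0 .
\label{strong}
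\end{equation}

\begin{corollary}
\label{cor-leonardi}
Every weak or strong potential satisfies the assumptions of
Theorem~\ref{th-main}. In particular, Theorems~5 and~6 of~\cite{Leonardi} hold.
\end{corollary}

The policy depends only on the direction of $\nabla G$. We may therefore apply
Theorem~\ref{th-main} to the powers of $G$, and bound moments without another
drift computation.

\begin{corollary}
\label{cor-moments}
In the setting of Theorem~\ref{th-main}, let $G$ also satisfy
(\ref{superlinear}) and the first limit in (\ref{weak}), as all weak and strong
potentials do. If $\liminf_{\|X\|\to\infty}\|\nabla G(X)\|>0$, then the network
is $\|X\|^h$-stable for every $h\in\NN$.
\end{corollary}

The next two remarks concern the reading of the statements
in~\cite{Leonardi}. The proofs do not use them.

\begin{remark}
\label{rem-uniform}
Footnotes in~\cite{Leonardi} define limits at infinity ray by ray, whereas the
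proofs there use them uniformly, to obtain one radius beyond which the drift is
negative. With limits along rays only, Theorem~6 of~\cite{Leonardi} would be
false. Take two queues with $R=0$ and $\Fc=\{0,1\}^2$. Let each receive,
independently, $0$, $1$ or $2$ customers per slot with probabilities
$\frac12,\frac14,\frac14$. The strong potential $G(X)=\|X\|^2/2$ serves every
non empty queue, and $X_t$ converges in law to a distribution $\mu$ that is
positive on $\NN^2$. Now alter $G$ smoothly in the discs of radius $1/3$ around
the points $Z_n=(n^2,n)$, $n\ge1$, so that $\nabla G(Z_n)=Z_n/\mu(Z_n)$. The
policy and (\ref{empty}) are unchanged. So is every limit along a ray, because
the distance from $Z_n$ to any fixed ray diverges. Yet Fatou's lemma gives
$\liminf_t\EE\|\nabla G(X_t)\|\ge\sum_n\|Z_n\|=\infty$.
\end{remark}

\begin{remark}
\label{rem-diverge}
The terminology of~\cite{Leonardi} presupposes that
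$\|\nabla G(X)\|\to\infty$, which implies the last hypothesis of
Corollary~\ref{cor-moments}. For weak potentials this divergence follows from
the third limit in (\ref{weak}). Its denominator is non zero for large $X$ and
unit $Z$, so beyond some radius $G$ is convex or concave on each ray. Concavity
is excluded by (\ref{superlinear}), and convexity gives
$\|\nabla G(X)\|\ge(G(X)-O(1))/\|X\|$. For strong potentials divergence is a
separate assumption: take $M=1$, $h_0=2$, $G'(0)=0$ and
$G'(x)=x^{-1/4}+x^{1/4}\sin^2(x^{1/4})$ for $x\ge1$. Theorem~\ref{th-main}
covers such potentials too, but we make no claim about their moments.
\end{remark}

\subsection{Policies with memory}

These policies store, for each $s\in\Sc^D$, the departure vector last used in
state $s$, and solve (\ref{policy}) only occasionally. The following result
corresponds to Theorems~7 and~8 of~\cite{Leonardi}, without the additional
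condition on the Hessian imposed in the former.

\begin{theorem}
\label{th-memory}
Theorem~\ref{th-main} and Corollary~\ref{cor-moments} remain true, under their
respective assumptions, for every policy with memory such that:
\begin{enumerate}
\item $\ip{\nabla G(X_t)}{D_tB}\ge\ip{\nabla G(X_t)}{D_uB}$ whenever $u$ is the
last slot before $t$ with $S^D_u=S^D_t$;
\item for some $\delta>0$, in every slot (\ref{policy}) holds with probability
at least $\delta$, conditionally on everything that precedes the decision.
\end{enumerate}
\end{theorem}

\section{Conclusions}
\label{sect-concl}

With bounded arrivals, a finite Markov environment and an admissible load, the
$\|\nabla G(X)\|$-stability of max scalar policies follows from three
properties of a $C^1$ potential: a lower bound, slow variation of the gradient,
and the sign of the pressure at empty queues. The environment averages out over
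a number of slots that does not depend on the backlog, and the same is true of
the time a policy with memory needs to find a good schedule. This is why one
window of fixed length, and a first order estimate within it, are enough.

\appendices

\section{Proof of the Theorem in Section~\ref{sect-lyap}}
\label{app-lyap}

\proofof{Theorem~\ref{th-criterion}}

Let $\Kc$ be the finite exceptional set, and let $Q$ be $P$ with the columns
indexed by $\Kc$ set to zero. The function $Q\Lc$ does not depend on the values
of $\Lc$ on $\Kc$. By increasing these values we thus obtain a function $V$,
equal to $\Lc$ outside $\Kc$, with $F+QV\le V$ everywhere. Iterating gives
$\sum_{j\ge0}Q^jF\le V$.

Fix a state $y$ and consider the row vectors $\mu_n=P^n(y,\cdot)$. We have
$\mu_{n+1}\le\mathbf 1_\Kc+\mu_nQ$: outside $\Kc$ this is an equality, and on
$\Kc$ it says that probabilities are at most one. By induction,
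$\mu_n\le\mu_0Q^n+\mathbf 1_\Kc\sum_{j<n}Q^j$. Multiplying by $F$,
\[
P^nF(y)\le V(y)+\sum_{z\in\Kc}V(z)\le\Lc(y)+2\sum_{z\in\Kc}V(z).
\]
\done

\section{Proofs of the Results in Section~\ref{sect-main}}
\label{app-main}

\proofof{Theorem~\ref{th-main}}

Let $c$ bound $\|D\|$, $\|A_t-DB\|$ and $\|(D-D')B\|$ for all
$D,D'\in\bigcup_s\Dc(s)$. By admissibility, and since $B$ is invertible,
$\bar\Dc B$ contains a closed ball of some radius $3\epsilon>0$ around
$\Lambda$. In a finite irreducible chain, the expected fraction of the first
$T$ slots spent in a state tends to its steady state probability. Hence for all
large $T$,
\begin{equation}
\Big\|\frac1T\sum_{t<T}\EE_y\big[A_t-\bar D(S^D_t)B\big]
-\Big(\Lambda-\sum_s\pi_s\bar D(s)B\Big)\Big\|\le\epsilon
\label{average}
\end{equation}
for every state $y$ and every choice of vectors $\bar D(s)\in\Dc(s)$. Fix such
a $T$.

\emph{Drift over the window.} Start from any state $y$, with queue vector
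$X_0$, and put $g=\nabla G(X_0)$ and $\omega=\omega_{cT}(X_0)$. Moving from
$\Lambda$ by $3\epsilon$ in the direction of $g$, we find vectors
$\bar D(s)\in\Dc(s)$ with
\begin{equation}
\Big\langle g,\ \Lambda-\sum_s\pi_s\bar D(s)B\Big\rangle\le-3\epsilon\|g\| .
\label{slack}
\end{equation}
Let $\ell_t=\ip{g}{(\bar D(S^D_t)-D_t)B}$ be the loss of the scheduler against
these vectors in slot $t$. Since $\|X_T-X_0\|\le cT$, the mean value theorem
and (\ref{evolution}) give
\[
G(X_T)-G(X_0)\le\ip{g}{X_T-X_0}+cT\omega
=\sum_{t<T}\ip{g}{A_t-\bar D(S^D_t)B}+\sum_{t<T}\ell_t+cT\omega .
\]
By (\ref{average}) and (\ref{slack}) it follows, for any policy, that
\begin{equation}
\EE_y[G(X_T)]-G(X_0)\le-2\epsilon T\|g\|
+\EE_y\Big[\sum_{t<T}\ell_t\Big]+cT\omega .
\label{window}
\end{equation}

\emph{Loss in one slot.} Let $t<T$ be a slot in which (\ref{policy}) holds.
Take any $D\in\Fc(S^D_t)$ and put $D'=\min(D,X_t)$. Then
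\[
\ip{\nabla G(X_t-D')}{(D-D')B}\le0
\qquad\text{and}\qquad
\ip{\nabla G(X_t)}{(D'-D_t)B}\le0 .
\]
The first inequality is (\ref{empty}), because $X_t-D'$ and $D-D'$ are non
negative with disjoint supports. The second holds because $D'$ competes in
(\ref{policy}). Both $X_t-D'$ and $X_t$ lie within $cT$ of $X_0$, so replacing
either gradient by $g$ costs at most $c\omega$. Adding the two inequalities
yields $\ip{g}{(D-D_t)B}\le2c\omega$. By linearity this extends to all $D$ in
the convex hull $\Dc(S^D_t)$, and in particular
\begin{equation}
\ell_t\le2c\omega .
\label{loss}
\end{equation}

\emph{Conclusion.} By (\ref{loss}), the right side of (\ref{window}) is at most
$-2\epsilon T\|g\|+3cT\omega$. As $T$ is fixed, (\ref{slow}) gives
$\omega=o(\|g\|)$ when $\|X_0\|\to\infty$. Thus, for all but finitely many $y$,
\begin{equation}
\EE_y[G(X_T)]-G(X_0)\le-\epsilon T\|\nabla G(X_0)\| .
\label{drift}
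\end{equation}
Apply Theorem~\ref{th-criterion} to the $T$-step transition matrix of $Y_t$,
with $\Lc=G-\inf G$ and $F=\epsilon T\|\nabla G\|$. For $0\le k<T$ and all
$n\ge0$ we obtain
\begin{equation}
\epsilon T\,\EE_y\|\nabla G(X_{k+nT})\|\le\EE_y[G(X_k)]-\inf G+c_0 .
\label{final}
\end{equation}
The right side is finite and does not depend on $n$. \done

\begin{remark}
Two variants require no further work. First, (\ref{final}) can be averaged over
a random initial state, provided that $\EE[G(X_k)]<\infty$ for $k<T$. Second,
if some queues carry no traffic, one may prefer to take the interior of
$\bar\Dc$ relative to $\RR_+^M$. The proof then goes through under
(\ref{orient}). Indeed, admissibility serves only to obtain (\ref{slack}) for
large $X_0$, and the point $W+\eta D^+\in\bar\Dc$, with $\eta>0$ small, gives
(\ref{slack}) for some fixed $\epsilon>0$.
\end{remark}

\proofof{Corollary~\ref{cor-leonardi}}

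Condition (\ref{empty}) is assumed, and $G$ is bounded below by continuity and
(\ref{superlinear}). It remains to check (\ref{slow}). For a weak potential,
let $Z$ run over the coordinate vectors in the second limit of (\ref{weak}).
Under bounded shifts each component of $\nabla G$ then changes by a factor
$1+o(1)$, which gives (\ref{slow}).

For a strong potential, (\ref{superlinear}) forces $h_0\ge2$, so that
$\|H_G\|=o(\|\nabla G\|)$. Given $r$ and $0<\eta<1/r$, for all large $X$ we
have $\|H_G\|\le\eta\|\nabla G\|$ within distance $r$ of $X$. Integrating along
segments,
\[
\omega_r(X)\le r\eta\big(\|\nabla G(X)\|+\omega_r(X)\big),
\qquad\text{so}\qquad
\omega_r(X)\le\frac{r\eta}{1-r\eta}\|\nabla G(X)\| .
\]
Since $\eta$ is arbitrarily small, (\ref{slow}) follows. The same estimate with
$G$ in place of $\nabla G$, starting from $\|\nabla G\|=o(G)$, shows that a
strong potential also satisfies the first limit in (\ref{weak}). \done

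\proofof{Corollary~\ref{cor-moments}}

After adding a constant we may assume $G\ge1$; since $G\to\infty$, the
hypotheses are preserved. The gradient of $G^{h+1}$ is $(h+1)G^h\nabla G$, a
positive multiple of $\nabla G$. Hence $G^{h+1}$ defines the same policy and
satisfies (\ref{empty}). It also satisfies (\ref{slow}), because a bounded
shift multiplies $G^h$ by $1+o(1)$ and changes $\nabla G$ by
$o(\|\nabla G\|)$. By Theorem~\ref{th-main} the network is
$G(X)^h\|\nabla G(X)\|$-stable. Finally, (\ref{superlinear}) and the lower
bound on $\|\nabla G\|$ show that $\|X\|^h$ is at most a constant times
$1+G(X)^h\|\nabla G(X)\|$. \done

\proofof{Theorem~\ref{th-memory}}

In the proof of Theorem~\ref{th-main}, take $T$ so large that also
$c|\Sc^D|/\delta\le\epsilon T/2$. Inequality (\ref{window}) holds for any
policy, so we only have to bound the losses.

Fix $s\in\Sc^D$ and consider the successive slots $t<T$ with $S^D_t=s$. Call
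such a slot a success if (\ref{policy}) holds in it. By condition~2, the
probability that there are at least $k$ such slots and the first $k$ all fail
is at most $(1-\delta)^k$. The initial run of failures therefore has mean
length at most $1/\delta$, and each of its slots has $\ell_t\le c\|g\|$. At the
first success, $\ell_t\le2c\omega$ by (\ref{loss}). From one visit $u$ to the
next visit $t$, condition~1 gives
\[
\ell_t-\ell_u=\ip{g}{(D_u-D_t)B}\le c\omega ,
\]
so $\ell_t\le(T+1)c\omega$ from the first success onward. Summing over $s$,
\[
\EE_y\Big[\sum_{t<T}\ell_t\Big]
\le\frac{c|\Sc^D|}{\delta}\|g\|+T(T+1)c\omega
\le\frac{\epsilon T}{2}\|g\|+o(\|g\|).
\]
Together with (\ref{window}) this gives (\ref{drift}) for all but finitely many
$y$, and hence (\ref{final}). Conditions~1 and~2 are unchanged when
$\nabla G$ is multiplied by a positive function, so the proof of
Corollary~\ref{cor-moments} applies as well. \done

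\end{document}
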